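# Distributed estimation of arrival rates beyond the Gamma prior: finite-time bounds and minimax rates for unequal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study a network of monitors, each estimating its own Poisson arrival rate from a local sample whose size varies from node to node. For a Gamma prior, and up to a Taylor approximation, Coluccia and Notarstefano showed that a consensus-based Empirical Bayes estimator approaches the Bayes estimator as the number $N$ of nodes grows. We extend this to nonparametric classes of priors. Using linear consensus on directed time-varying graphs, we construct two estimators and bound their excess mean square error, or regret, at every node and every time. We then determine the minimax regret of a node for every distribution of the sample sizes, up to logarithmic factors, through an extremal problem for bounded holomorphic functions. If a fixed fraction of the network has at least as many measurements as the node, and $N_>$ nodes have strictly more, the exact order is $N^{-1}\log^3(eN/(1+N_>))$. So the $\log^3N$ penalty of nonparametric Empirical Bayes, which is unavoidable with equal sample sizes, can disappear altogether. For a node with more measurements than all the others, the rate is polynomially slower, and we compute its exponent.

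**Index Terms—** distributed estimation, nonparametric Empirical Bayes, push-sum consensus, Poisson mixtures, minimax regret.

## I. Introduction

Monitors in communication and transportation networks count events in order to learn a local arrival rate. A monitor with few measurements estimates its rate poorly. It can do better by learning from the other monitors how rates are distributed over the network, and using that distribution as a prior. This paper asks how close a node can get to the estimator that knows the prior, and how the answer depends on the amount of data held by the other nodes.

Our starting point is the work of Coluccia and Notarstefano [1]. They take the prior to be Gamma with known shape, and estimate its scale by push-sum consensus [2], [3]. Their main result [1, Theorem IV.8] gives Taylor approximations of the transient conditional mean and variance of the resulting *ad-hoc* estimator, for a node whose data are excluded from the consensus. It also shows that these approximations tend to the mean and variance of the Bayes estimator. Related distributed schemes with finitely many hyperparameters appear in [4], [5].

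Nonparametric Empirical Bayes for Poisson data goes back to Robbins [6]. For equal sample sizes and centralized data, Polyanskiy and Wu [7], building on [8], proved that the minimax regret per node over subexponential priors has order $N^{-1}\log^3N$. Minimum-distance estimators attain this order [9], and so does a smoothed maximum likelihood estimator for Gamma mixtures [10]. Heavy tails are treated in [11], and parametric rates for finitely supported priors in [12]. For varying sample sizes, O'Bryan [13] constructed asymptotically optimal rules. We are not aware of earlier matching upper and lower bounds that reflect the distribution of the sample sizes.

We make two contributions.

First, we give two distributed estimators whose only communication is a linear consensus on a histogram with $O(\log N)$ entries on average. Their regret bounds involve no approximation. They hold at every time, for nodes that take part in the consensus, and over nonparametric classes of priors (Theorems IV.4 and IV.6). The limits in [1, Theorem IV.8] become exact statements for these estimators. With a suitable tolerance, the first estimator also keeps the parametric rate when the prior is Gamma.

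Second, we prove lower bounds that hold even for centralized estimators (Theorem IV.3). At steady state they match the upper bounds up to logarithmic factors for every distribution of the sample sizes. For a node with $m$ measurements, the results include the following cases.

| Sample sizes in the network | Minimax regret |
|---|---|
| a fixed fraction exceed $m$ | $\asymp N^{-1}$ |
| a fixed fraction are at least $m$, and $N_{>m}$ exceed $m$ | $\asymp N^{-1}\log^3\frac{eN}{1+N_{>m}}$ |
| a fixed fraction equal $n<m$, and $N^{o(1)}$ exceed $n$ | $N^{-\alpha+o(1)}$, with $\alpha\in(0,1)$ given in (6) |

The rate of [7] is the endpoint $N_{>m}=0$ of the second row.

Several of our tools come from earlier work. Perturbing a Gamma prior by Laguerre functions and applying Assouad's lemma follows [7], and minimum-distance fitting follows [6], [9]. Thinning and additional replicates are used in Empirical Bayes in [8], [14], [15]. Describing a minimax rate by a modulus of continuity goes back to [16], and three-circle arguments for mixtures appear in [17], [18]. The preliminary goodness-of-fit test in our first estimator is a classical device.

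Section II describes the network and the classes of priors. Section III presents the estimators, and Section IV states the lower and upper bounds. Section V derives the steady-state rates. The longer proofs are collected in the Appendix.

## II. Monitoring network and regret of arrival rate estimators

Each node $i\in\{1,\dots,N\}$ has

- an unknown rate $\lambda_i$, the rates being i.i.d. with unknown prior $\pi$;
- a deterministic number $n_i\in\{1,\dots,n_{\max}\}$ of measurements, conditionally independent and $\mathrm{Poisson}(\lambda_i)$ given the rates;
- the sum $\sigma_i$ of its measurements, which is $\mathrm{Poisson}(n_i\lambda_i)$ given the rates.

Let $N_n$ be the number of nodes with $n_i=n$. We call $\mathbf N=(N_1,\dots,N_{n_{\max}})$ the *profile*, and write $N_{>n}$ and $N_{\ge n}$ for its tail sums.

At time $t$ the nodes communicate over a directed graph, using a deterministic column stochastic matrix $W(t)$ with positive diagonal. For $k\ne i$, the entry $w_{ik}(t)$ is positive exactly when $k$ sends to $i$. The following assumption, taken from [1], is needed only for the steady-state results.

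**Assumption II.1.** The positive entries of the matrices $W(t)$ are at least $\underline w>0$. For some integer $Q$, the union of the graphs over each window $\{rQ,\dots,(r+1)Q-1\}$ is strongly connected.

Throughout, we fix a node $j$ and put $m=n_j$. The marginal law of a sum of $n$ measurements, and the Bayes rule of node $j$, are
$$
f_{\pi,n}(y)=\int e^{-n\lambda}\frac{(n\lambda)^y}{y!}\,\pi(d\lambda),\qquad
\theta_\pi(y)=\frac{y+1}{m}\,\frac{f_{\pi,m}(y+1)}{f_{\pi,m}(y)}. \tag{1}
$$
Since $\theta_\pi(\sigma_j)$ is the conditional mean of $\lambda_j$ given all the data, the *regret* of an estimator $\hat\lambda_j$ is
$$
\mathrm{Reg}_\pi[\hat\lambda_j]:=\mathrm E(\hat\lambda_j-\lambda_j)^2-\mathrm E(\theta_\pi(\sigma_j)-\lambda_j)^2=\mathrm E(\hat\lambda_j-\theta_\pi(\sigma_j))^2 .
$$

Write $\bar\pi(x)=\pi([x,\infty))$. Let $\Gamma_b$ be the Gamma law with a fixed shape $a>0$ and scale $b$. We use three classes of priors:
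$$
\begin{aligned}
\mathcal L(\ell)&=\{\pi:\ \bar\pi(x+\ell)\le\tfrac12\bar\pi(x)\ \text{ for all }x\ge0\},\\
\mathcal T(b,\kappa)&=\{\pi:\ \kappa^{-1}\bar\Gamma_b(x)\le\bar\pi(x)\le\kappa\bar\Gamma_b(x)\ \text{ for all }x\ge0\},\\
\mathcal N(b,\delta)&=\{\pi:\ |d\pi/d\Gamma_b-1|\le\delta\}.
\end{aligned}
$$

The class $\mathcal L(\ell)$ consists of subexponential priors. It contains every prior on $[0,\ell)$, every log-concave density with median at most $\ell$, and all mixtures of these.

The class $\mathcal T(b,\kappa)$ prescribes the tail only within a factor $\kappa\ge1$. The scale is unknown: we fix a compact interval $I\subset(0,\infty)$ and put $\mathcal T=\bigcup_{b\in I}\mathcal T(b,\kappa)$. The Gamma model of [1] is the case $\kappa=1$.

The class $\mathcal N(b,\delta)$ is used for lower bounds. It lies in $\mathcal T(b,\kappa)$ when $\delta\le1-1/\kappa$. It lies in $\mathcal L(\ell)$ when $a=1$, $b=\ell/\log6$ and $\delta\le1/2$.

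The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. They depend only on $n_{\max}$ and on the parameters of the class in question. They never depend on $N$, the profile, the time or the graphs.

## III. Distributed arrival rate estimation via nonparametric Empirical Bayes

The ad-hoc estimator of [1] is $\theta_{\Gamma_{\hat b}}(\sigma_j)=\hat b(a+\sigma_j)/(1+m\hat b)$, where $\hat b$ is a moment estimate of the scale. At steady state in a large network it tends to $\theta_{\Gamma_{b^*}}(\sigma_j)$, with $b^*=\mathrm E[\lambda_j]/a$. By (1), the Bayes rule determines the marginal law, and hence the prior. The regret of that estimator therefore stays bounded away from zero for every $\pi\in\mathcal T$ that is not a Gamma law of shape $a$. To avoid this, the nodes will exchange a histogram.

### A. Consensus on the histogram

Node $i$ stores an array $h_i(t)$ indexed by pairs $(n,y)$ and runs
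$$
h_i(0;n,y)=\mathbf 1\{n_i=n,\ \sigma_i=y\},\qquad h_i(t+1)=\sum_k w_{ik}(t)\,h_k(t). \tag{2}
$$
The array has at most $n_{\max}(1+\max_k\sigma_k)$ nonzero entries. For our priors, this is $O(\log N)$ in expectation.

Let $\phi_{jk}(t)$ be the entries of $\Phi(t)=W(t-1)\cdots W(0)$. Dropping $j$ and $t$ from the notation, define
$$
u_k=\frac{\phi_{jk}(t)}{\max_l\phi_{jl}(t)}\in[0,1],\qquad K_n=\sum_{k:\,n_k=n}u_k,\qquad K=\sum_nK_n\ge1. \tag{3}
$$
We call $\mathbf K=(K_1,\dots,K_{n_{\max}})$ the *effective profile* of node $j$ at time $t$. Its tail sums are $K_{>n}$ and $K_{\ge n}$.

By normalizing $h_j(t)$, the node obtains
$$
p(n,y)=\frac1K\sum_ku_k\mathbf 1\{n_k=n,\ \sigma_k=y\},\qquad p(n)=\sum_yp(n,y)=\frac{K_n}{K}.
$$
The next statement is a standard property of push-sum; see [3].

**Proposition III.1.** *Under Assumption II.1, every $u_k$ tends to $1$ exponentially in $t$. In particular, there is a time $t^*$ such that $N_n/2\le K_n\le N_n$ for all $n$ and all $t\ge t^*$.*

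*Proof.* Any $NQ$ consecutive times contain $N-1$ complete windows. The product of the corresponding matrices therefore has all entries at least $\mu=\underline w^{NQ}$. It follows that any two columns of $\Phi(t)$ are within total variation distance $(1-\mu)^{\lfloor t/(NQ)\rfloor}$, and that all entries of $\Phi(t)$ are at least $\mu$ for $t\ge NQ$. For such $t$ we get $1-u_k\le\mu^{-1}(1-\mu)^{\lfloor t/(NQ)\rfloor}$. ∎

### B. Distributed estimators

The **minimum-distance estimator** uses the Gamma fit when it agrees with the histogram, and otherwise fits a prior in $\mathcal T$. Agreement is measured by
$$
J(\pi)=\sum_{n,y}\Big(\sqrt{p(n,y)}-\sqrt{p(n)f_{\pi,n}(y)}\Big)^2 .
$$

> **Algorithm 1: minimum-distance distributed estimator**, with tolerance $\tau\ge0$
>
> 1. Update the histogram by (2).
> 2. Compute $\hat b=\sum_{n,y}y\,p(n,y)\big/\big(a\sum_nn\,p(n)\big)$ and its projection $\tilde b$ onto $I$.
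> 3. If $J(\Gamma_{\tilde b})\le\tau$, set $\hat\pi=\Gamma_{\tilde b}$. Otherwise let $\hat\pi$ minimize $J$ over $\mathcal T$.
> 4. Output $\hat\lambda^{\rm MD}_j(t)=\theta_{\hat\pi}(\sigma_j)$.

A minimizer exists because $\mathcal T$ is weakly compact and $J$ is weakly continuous. The number $\hat b$ is exactly the estimate $\hat b^{\rm hom}_j(t)$ of [1].

The **thinned estimator** has a closed form and is designed for the class $\mathcal L(\ell)$. Write $\mathrm{Bin}(y;s,q)=\binom syq^y(1-q)^{s-y}$. If $n_k\ge m$, then $\mathrm{Bin}(y;\sigma_k,m/n_k)$ has mean $f_{\pi,m}(y)$, by Poisson thinning. For $n_k>m$ and large $y$, this estimate is much less noisy than an indicator, so it receives a larger weight. Put
$$
\nu=\tfrac12e^{-(m+1)\ell},\qquad \gamma=\Big(\frac{m\nu}{16(m+1)^2}\Big)^2,\qquad
\omega_n(y)=\begin{cases}1,&n=m,\\ e^{\gamma y},&n>m.\end{cases}
$$

> **Algorithm 2: thinned distributed estimator**
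>
> 1. Update the histogram by (2).
> 2. For $y\in\{\sigma_j,\sigma_j+1\}$, compute
> $$\hat f(y)=\frac{\sum_{n\ge m}\omega_n(y)\sum_sp(n,s)\,\mathrm{Bin}(y;s,m/n)}{\sum_{n\ge m}\omega_n(y)\,p(n)}.$$
> 3. Output $\displaystyle\hat\lambda_j^{\rm th}(t)=\frac{\sigma_j+1}{m}\min\Big\{\frac1\nu,\ \frac{\hat f(\sigma_j+1)}{\hat f(\sigma_j)}\Big\}$.

The node's own count ensures that $\hat f(\sigma_j)>0$. Neither Algorithm 2 nor Algorithm 1 with $\tau=0$ needs to know $N$ or $K$.

## IV. Estimator regret analysis

We begin with the properties of the priors that the analysis needs. Part (ii) is the reason why nodes with more measurements are so informative.

**Lemma IV.1.** *Let $X$ have law $f_{\pi,n}$.*

*(i) If $\pi\in\mathcal L(\ell)$, then $\mathrm P(X=s)\ge\frac12e^{-n\ell}\,\mathrm P(X\ge s)$ for all $s\ge0$.*

*(ii) If $\pi\in\mathcal L(\ell)$ and $n>m$, then $\mathrm E[\mathrm{Bin}(y;X,m/n)^2]\le Ce^{-\gamma y}f_{\pi,m}(y)$ for all $y\ge0$, where $C$ depends only on $\ell$ and $m$.*

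*(iii) $\mathcal T\subset\mathcal L(\ell)$ for some $\ell$. Moreover, uniformly over $b\in I$ and $\pi\in\mathcal T(b,\kappa)$,*
$$
f_{\pi,n}(y)\asymp(y+1)^{a-1}\rho_n^{\,y},\qquad\rho_n=\frac{nb}{1+nb}. \tag{4}
$$

The proof is in Appendix B.

Next we define the quantity that governs the regret for a general profile. Put $\beta=1/b$, and let $\mathcal B$ be the set of holomorphic functions on $\{\operatorname{Re}z<\beta\}$ that are bounded by $1$. The discs
$$
D_n=\{z:\ |z+n|^2\le n(n+\beta)\}=\{z:\ 2\operatorname{Re}z+|z|^2/n\le\beta\}
$$
contain $0$, increase with $n$, and lie in $\{\operatorname{Re}z\le\beta/2\}$. With $\|F\|_D=\max_D|F|$, define
$$
\Omega(\mathbf K)=\sup\big\{\|F\|_{D_m}^2:\ F\in\mathcal B,\ \ K_n\|F\|^2_{D_n}\le1\text{ for all }n\big\}. \tag{5}
$$
A function that satisfies these constraints is called *feasible*.

**Lemma IV.2.** *Let $K\ge1$.*

*(i) $\Omega$ is nonincreasing in each $K_n$, and $\Omega(\mathbf K/2)\le2\Omega(\mathbf K)$. Also $c/K\le\Omega(\mathbf K)\le1/K_n$ for every $n\ge m$.*

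*(ii) For every $n<m$, we have $cK^{-\alpha}/(1+K_{>n})\le\Omega(\mathbf K)\le K_n^{-\alpha}$, where*
$$
\alpha=\frac{\operatorname{artanh}(\sqrt{1+nb}/x_m)}{\operatorname{artanh}(\sqrt{1+nb}/x_n)}\in(0,1),\qquad x_k=1+kb+\sqrt{kb(1+kb)}. \tag{6}
$$

The proof is in Appendix C. We can now state the benchmark against which both estimators are measured.

**Theorem IV.3.** *Let $a,b>0$ and $0<\delta\le1/2$, and let $N$ be sufficiently large. For every profile, and every estimator $\hat\lambda_j$ based on all the data in the network,*
$$
\sup_{\pi\in\mathcal N(b,\delta)}\mathrm{Reg}_\pi[\hat\lambda_j]\ \ge\ c\,\max\left\{\frac1N\log^3\frac{eN}{1+N_{>m}},\ \ \frac{\Omega(\mathbf N)}{\log^{a+4}(eN)}\right\}. \tag{7}
$$

The proof is in Appendix D.

### A. Analysis of the minimum-distance distributed estimator

**Theorem IV.4.** *Consider any node $j$ and any time $t$, and put $\Lambda=\log(eK)$. Let $b\in I$.*

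*(i) If $\pi\in\mathcal T(b,\kappa)$ and $0\le\tau\le\Lambda^4/K$, then*
$$
\mathrm{Reg}_\pi[\hat\lambda_j^{\rm MD}(t)]\le C\Lambda^{2a+8}\,\Omega(\mathbf K). \tag{8}
$$

*(ii) If $\pi=\Gamma_b$ and $\tau\ge\Lambda^3/K$, then the Gamma fit is accepted with probability at least $1-CK^{-4}$, and*
$$
\mathrm{Reg}_\pi[\hat\lambda_j^{\rm MD}(t)]\le C\,\mathrm{VAR}[\hat b]\le C'/K. \tag{9}
$$

The proof is in Appendix E. A node that knows $K$ within a logarithmic factor can choose $\tau$ so that both parts apply. It then loses nothing, in order of magnitude, when the Gamma model is correct.

Some $K_n$ is at least $K/n_{\max}$. By Lemma IV.2, the bound (8) therefore tends to zero polynomially in $K$, whatever the profile. The next result turns regret bounds into statements about the conditional moments studied in [1].

**Proposition IV.5.** *Let $\pi\in\mathcal T$ and $\lambda\ge0$, and let $\hat\lambda_j$ be a function of $\sigma_1,\dots,\sigma_N$. Given $\lambda_j=\lambda$, the means of $\hat\lambda_j$ and $\theta_\pi(\sigma_j)$ differ by at most $(C_\lambda\mathrm{Reg}_\pi[\hat\lambda_j])^{1/2}$, and so do their standard deviations. Here*
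$$
C_\lambda=\sup_y\frac{e^{-m\lambda}(m\lambda)^y}{y!\,f_{\pi,m}(y)}<\infty .
$$

*Proof.* The constant is finite by (4). Conditioning on $\lambda_j=\lambda$ multiplies the joint probability mass function of the sums by at most $C_\lambda$. Hence $\mathrm E[(\hat\lambda_j-\theta_\pi(\sigma_j))^2\mid\lambda_j=\lambda]\le C_\lambda\mathrm{Reg}_\pi[\hat\lambda_j]$. The mean and the standard deviation are both $1$-Lipschitz on $L^2$. ∎

Take $\pi=\Gamma_b$ and $t\ge t^*$, and let $N\to\infty$. The conditional mean and variance of $\hat\lambda_j^{\rm MD}(t)$ then converge to
$$
\frac{b(a+m\lambda_j)}{1+mb}\qquad\text{and}\qquad\Big(\frac b{1+mb}\Big)^2m\lambda_j .
$$
These are the limits of [1, Theorem IV.8], now exact and for a participating node. For every other $\pi\in\mathcal T$, the limits are the moments of its own Bayes rule.

### B. Analysis of the thinned distributed estimator

The closed form gives a bound that covers a larger class of priors and has no superfluous logarithms.

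**Theorem IV.6.** *For every $\pi\in\mathcal L(\ell)$, every node $j$ and every time $t$,*
$$
\mathrm{Reg}_\pi[\hat\lambda_j^{\rm th}(t)]\le\frac{C}{1+K_{\ge m}}\,\log^3\frac{e(1+K_{\ge m})}{1+K_{>m}}, \tag{10}
$$
*where $C$ depends only on $\ell$ and $m$.*

The proof is in Appendix F.

## V. Steady-state performance analysis

Let $\mathcal R(\mathcal C)=\inf_{\hat\lambda_j}\sup_{\pi\in\mathcal C}\mathrm{Reg}_\pi[\hat\lambda_j]$ be the minimax regret over a class $\mathcal C$. The infimum runs over all centralized estimators.

**Corollary V.1.** *Let Assumption II.1 hold. Let $t\ge t^*$, $\kappa>1$, $b\in I$ and $\varepsilon>0$, and let $N$ be sufficiently large.*

*(i) If $N_{\ge m}\ge\varepsilon N$, then for $\mathcal C=\mathcal L(\ell)$ and for $\mathcal C=\mathcal T(b,\kappa)$,*
$$
\mathcal R(\mathcal C)\asymp\frac1N\log^3\frac{eN}{1+N_{>m}},
$$
*with constants that also depend on $\varepsilon$. Algorithm 2 attains this order.*

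*(ii) For every profile,*
$$
c\,\Omega(\mathbf N)\,(\log N)^{-a-4}\le\mathcal R(\mathcal T(b,\kappa))\le C\,\Omega(\mathbf N)\,(\log N)^{2a+8}.
$$
*Algorithm 1 with $\tau=0$ attains the upper bound without knowing $b$.*

*(iii) If $N_n\ge\varepsilon N$ and $N_{>n}=N^{o(1)}$ for some $n<m$, then $\mathcal R(\mathcal T(b,\kappa))=N^{-\alpha+o(1)}$, with $\alpha$ as in (6).*

*Proof.* Each class contains some $\mathcal N(b,\delta)$, as noted in Section II, so Theorem IV.3 gives the lower bounds. The upper bound in (i) follows from Theorem IV.6, Proposition III.1 and Lemma IV.1(iii). The one in (ii) follows from Theorem IV.4, Proposition III.1 and Lemma IV.2(i). Part (iii) follows from (ii) and Lemma IV.2(ii). ∎

Consider the scenario simulated in [1], in which half of the nodes have one measurement and half have fifty. A node with one measurement has minimax regret of order $1/N$ over the whole class $\mathcal L(\ell)$, so it reaches the parametric rate without a parametric model. A node with fifty measurements has minimax regret of order $N^{-1}\log^3N$.

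At the other extreme, let $b=1$ and suppose that every node except $j$ has one measurement. Then (6) gives $\alpha\approx0.60$ for $m=2$, and $\alpha\approx0.03$ for $m=50$.

**Remark V.2.** Algorithm 1 needs $a$, $\kappa$ and $I$, and Algorithm 2 needs $\ell$. We have not optimized the constants, and the logarithmic factors in Corollary V.1(ii) do not match. The upper bounds hold at all times, but we claim their optimality only for $t\ge t^*$.

## VI. Conclusions

Linear consensus is enough for every node to approach its Bayes estimator over nonparametric classes of priors, with guarantees that hold at every time. The best possible rate depends on the node's rank in terms of sample size. It is parametric when many nodes have more measurements, carries a cubed logarithm when the others have equally many, and is a slower power of $N$ when they have fewer. The extremal problem (5) describes all intermediate profiles up to logarithmic factors. Determining these factors when few nodes have at least $m$ measurements remains open.

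## Appendix

### A. Elementary tools

For a prior $\pi$, let $\psi_\pi(z)=\int e^{z\lambda}\pi(d\lambda)$. Wherever the series converges absolutely,
$$
\sum_yf_{\pi,n}(y)v^y=\psi_\pi(n(v-1)). \tag{11}
$$
The map $v\mapsto n(v-1)$ sends the disc $|v|\le\rho_n^{-1/2}$ onto $D_n$.

*Ratios.* Let $p_0,\hat p_0>0$, $\hat p_1\ge0$ and $0\le p_1\le\bar rp_0$. Then
$$
\Big|\min\Big\{\bar r,\frac{\hat p_1}{\hat p_0}\Big\}-\frac{p_1}{p_0}\Big|\le2(1+\bar r)\min\Big\{1,\frac{|\hat p_0-p_0|+|\hat p_1-p_1|}{p_0}\Big\}. \tag{12}
$$
Indeed, the left side is always at most $\bar r$, which settles the case $\hat p_0<p_0/2$. Otherwise, use that it is also at most $(|\hat p_1-p_1|+\bar r|\hat p_0-p_0|)/\hat p_0$.

*Nearby discs.* Let $\Lambda=\log(eK)$ and fix $A>0$. Let $D,D'$ be closed discs whose centres and radii differ from those of $D_n$ by at most $A/\Lambda$. For large $K$, every $F\in\mathcal B$ satisfies
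$$
\|F\|_{D'}\le C\big(\|F\|_D+1/K\big), \tag{13}
$$
where $C$ may depend on $A$. To see this, enlarge $D$ concentrically. Adding $4A/\Lambda$ to its radius covers $D'$, while adding $\beta/4$ keeps it inside $\{\operatorname{Re}z<\beta\}$. Hadamard's three-circle theorem gives $\|F\|_{D'}\le s^{1-C/\Lambda}$ with $s=\max\{\|F\|_D,1/K\}$, and $s^{-C/\Lambda}\le e^C$.

### B. Proof of Lemma IV.1

*(i)* Let $0=V_0<V_1<\cdots$ be the arrival times of a unit Poisson process independent of $\lambda\sim\pi$. We may take $X=\max\{s:V_s\le n\lambda\}$. The event $\{X=s\}$ contains
$$
\{V_s/n\le\lambda<V_s/n+\ell\}\cap\{V_{s+1}-V_s>n\ell\}.
$$
These two events are independent, and the second has probability $e^{-n\ell}$. Conditioning on $V_s$ shows that the first has probability at least $\frac12\mathrm P(\lambda\ge V_s/n)=\frac12\mathrm P(X\ge s)$. This proves (i).

In particular, for $n\le m+1$ and integers $r,s\ge0$,
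$$
\mathrm P(X\ge s+r)\le e^{-\nu r}\,\mathrm P(X\ge s)\le\nu^{-1}e^{-\nu r}f_{\pi,n}(s). \tag{14}
$$

*(ii)* Thin $X$ with retention probability $(m+1)/n$ to obtain $X'\sim f_{\pi,m+1}$. With $q=m/(m+1)$, we have $\mathrm{Bin}(y;X,m/n)=\mathrm E[\mathrm{Bin}(y;X',q)\mid X]$. By Jensen's inequality it suffices to treat $n=m+1$. The case $y=0$ is immediate, so let $y\ge1$.

Put $\eta=\sqrt\gamma=\nu q(1-q)/16$ and
$$
s_0=\lceil(1-2\eta)y/q\rceil,\qquad s_1=\lceil(1-\eta)y/q\rceil .
$$
For $s<s_1$ we have $y-qs\ge\eta y$ and $s\le y/q$. Hoeffding's inequality then gives $\mathrm{Bin}(y;s,q)\le e^{-2q\eta^2y}\le e^{-\gamma y}$. Using (14) and $s_1-s_0\ge\eta y-1$, we get
$$
\mathrm E[\mathrm{Bin}(y;X,q)^2]\le e^{-\gamma y}f_{\pi,m}(y)+\mathrm P(X\ge s_1)\le e^{-\gamma y}f_{\pi,m}(y)+Ce^{-\nu\eta y}f_{\pi,m+1}(s_0). \tag{15}
$$

Next, $s_0\ge y$ and $|y-qs_0|\le\max\{2\eta y,1\}$. Recall the standard bounds $\mathrm{Bin}(y;s,q)\ge(s+1)^{-1}e^{-s\,\mathrm{KL}(y/s\|q)}$ and $\mathrm{KL}(x\|q)\le(x-q)^2/(q(1-q))$. They give
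$$
\mathrm{Bin}(y;s_0,q)\ge\frac{c}{y+1}\exp\Big(-\frac{4\eta^2y}{q(1-q)}\Big)=\frac c{y+1}\,e^{-\nu\eta y/4}.
$$
Since $f_{\pi,m}(y)\ge f_{\pi,m+1}(s_0)\mathrm{Bin}(y;s_0,q)$, the last term of (15) is at most $C(y+1)e^{-3\nu\eta y/4}f_{\pi,m}(y)$. As $\gamma\le\nu\eta/64$, this proves (ii).

*(iii)* Uniformly over $b\in I$, we have $\bar\Gamma_b(x)\asymp(1+x)^{a-1}e^{-x/b}$. So there is an $\ell$ with $\bar\Gamma_b(x+\ell)\le\bar\Gamma_b(x)/(2\kappa^2)$ for all $x\ge0$. This gives $\mathcal T\subset\mathcal L(\ell)$.

Let $S_r=[r\ell,(r+1)\ell)$. Every $\pi\in\mathcal T(b,\kappa)$ satisfies
$$
\pi(S_r)\asymp\bar\pi(r\ell)\asymp\bar\Gamma_b(r\ell)\asymp\bar\Gamma_b((r+1)\ell).
$$
Hence $\pi(S_r)\le C\pi'(S_{r+1})$ for any $\pi,\pi'\in\mathcal T(b,\kappa)$. For $\lambda\in S_r$ and $\lambda'\in S_{r+1}$, we also have $\lambda^ye^{-n\lambda}\le e^{2n\ell}(\lambda')^ye^{-n\lambda'}$.

Summing over $r$ gives $f_{\pi,n}(y)\le Cf_{\pi',n}(y)$, and the roles of $\pi$ and $\pi'$ can be exchanged. Finally, $f_{\Gamma_b,n}(y)=\frac{(a)_y}{y!}(1-\rho_n)^a\rho_n^y$, where $(a)_y$ is the rising factorial. This proves (4). ∎

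### C. Proof of Lemma IV.2

*(i)* Monotonicity is clear. If $F$ is feasible for $\mathbf K/2$, then $F/\sqrt2$ is feasible for $\mathbf K$. For $n\ge m$, the upper bound follows from $D_m\subset D_n$. The function
$$
\zeta(z)=\frac{bz}{2-bz}
$$
maps $\{\operatorname{Re}z<\beta\}$ conformally onto the unit disc. So $\zeta/\sqrt K$ is feasible, which gives the lower bound.

*(ii)* In the variable $w=1-bz$, the half-plane becomes $\{\operatorname{Re}w>0\}$, and $D_k$ becomes the disc with real diameter $[(1+kb)/x_k,\ x_k]$. Put
$$
s=\sqrt{1+nb},\qquad\vartheta=\frac{w-s}{w+s},\qquad r_k=\frac{x_k-s}{x_k+s}.
$$
The map $\vartheta$ sends the half-plane onto the unit disc, and $D_n$ onto $\{|\vartheta|\le r_n\}$. Because $(1+mb)/x_m>s^2/x_m$, the image of $D_m$ is a disc whose real diameter lies in $(-r_m,r_m]$ and contains $r_m$. Thus $\|\vartheta\|_{D_m}=r_m$. Note also that $\alpha=\log r_m/\log r_n$.

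The three-circle theorem now gives $\|F\|_{D_m}\le\|F\|_{D_n}^\alpha$ for $F\in\mathcal B$, which is the upper bound.

For the lower bound, let $k\ge0$ be the least integer with $r_n^{2k}\le1/K$. Then $\vartheta^k/\sqrt{1+K_{>n}}$ is feasible, and $r_m^{2k}=(r_n^{2k})^\alpha\ge cK^{-\alpha}$. ∎

### D. Proof of Theorem IV.3

Write $f_0=f_{\Gamma_b,m}$, and let $\|\cdot\|$ be the norm of $L^2(f_0)$. Every $\pi\in\mathcal N(b,\delta)$ has $\frac12\le f_{\pi,m}/f_0\le\frac32$.

**Step 1: reduction to testing.** The sums are sufficient, so we may assume that the estimator is $\hat\theta(\sigma_j)$, where the function $\hat\theta$ depends only on $(\sigma_k)_{k\ne j}$. Its regret is at least $\frac12\mathrm E\|\hat\theta-\theta_\pi\|^2$.

Suppose that priors $\pi_\xi\in\mathcal N(b,\delta)$, indexed by $\xi\in\{0,1\}^d$, have two properties:

- $\|\theta_{\pi_\xi}-\theta_{\pi_{\xi'}}\|^2\ge s\,d_H(\xi,\xi')$ for all $\xi,\xi'$, where $d_H$ is the Hamming distance;
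- when $d_H(\xi,\xi')=1$, the Kullback–Leibler divergence between the two laws of $(\sigma_k)_{k\ne j}$ is at most $1/2$ in at least one direction.

By Pinsker's inequality, neighbouring laws are within total variation distance $1/2$. Assouad's lemma [19, Theorem 2.12] then says that every estimator $\hat\xi$ has $\max_\xi\mathrm E\,d_H(\hat\xi,\xi)\ge d/4$. Choosing $\hat\xi$ so that $\theta_{\pi_{\hat\xi}}$ is nearest to $\hat\theta$ gives
$$
\max_\xi\mathrm{Reg}_{\pi_\xi}[\hat\lambda_j]\ge sd/32. \tag{16}
$$

**Step 2: separation of Bayes rules.** Let $\pi,\pi'\in\mathcal N(b,\delta)$ and $R=f_{\pi,m}/f_{\pi',m}\in[\frac13,3]$. We claim that
$$
\|\theta_\pi-\theta_{\pi'}\|^2\ge c\sum_y(y+1)^2f_0(y)\,(R(y)-R(0))^2. \tag{17}
$$
Put $\varphi=\log R$, $\nabla\varphi(y)=\varphi(y+1)-\varphi(y)$ and $\mu(y)=(y+1)^2f_0(y)$. By (1), $\theta_\pi=\theta_{\pi'}e^{\nabla\varphi}$ and $\theta_{\pi'}(y)\ge c(y+1)$. So the left side of (17) is at least $c\sum_y\mu(y)\nabla\varphi(y)^2$.

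By (4), $\mu(y)/\mu(x)\le C(1+y-x)^{a+1}\rho_m^{y-x}$ for $x\le y$. Therefore
$$
\sqrt{\mu(y)}\,|\varphi(y)-\varphi(0)|\le C\sum_{x<y}(1+y-x)^{\frac{a+1}2}\rho_m^{\frac{y-x}2}\sqrt{\mu(x)}\,|\nabla\varphi(x)| .
$$
The convolution kernel is summable, so Young's inequality gives $\sum\mu\,(\varphi-\varphi(0))^2\le C\sum\mu\,(\nabla\varphi)^2$. Since $|R-R(0)|\le3|\varphi-\varphi(0)|$, (17) follows.

**Step 3: Laguerre polynomials.** Let $L_k=L_k^{(a-1)}$ be defined by
$$
\sum_kL_k(x)v^k=(1-v)^{-a}e^{-xv/(1-v)}.
$$
Cauchy's estimate gives, for $x\ge0$ and $0<\varrho<1$,
$$
|L_k(x)|\le\varrho^{-k}(1-\varrho)^{-a}e^{x\varrho/(1+\varrho)}. \tag{18}
$$
Integrating the generating function against the Gamma law with shape $a+y$ and scale $1$ gives $(1-v)^y$. Taking $x=2\beta\lambda$ and integrating against $e^{(z-\beta)\lambda}\Gamma_b(d\lambda)$ gives $(2-bz)^{-a}(1+v\zeta(z))^{-a}$. Comparing coefficients, we obtain
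$$
\mathrm E[L_k(X)]=(-1)^k\binom yk\qquad\text{for }X\sim\mathrm{Gamma}(a+y,1), \tag{19}
$$
$$
\int e^{(z-\beta)\lambda}L_k(2\beta\lambda)\,\Gamma_b(d\lambda)=\frac{(a)_k}{k!}\,\frac{(-\zeta(z))^k}{(2-bz)^{a}}\qquad\text{for }\operatorname{Re}z<\beta. \tag{20}
$$

**Step 4: the first bound in (7).** For bounded $g$, let $\mathsf Pg(y)=\mathrm E_{\Gamma_b}[g(\lambda_j)\mid\sigma_j=y]$. The measure $(1+g)\Gamma_b$ has marginal $(1+\mathsf Pg)f_0$.

Put $g_i(\lambda)=(-1)^ie^{-\lambda}L_i((m+\beta+1)\lambda)$ and $q=(m+\beta)/(m+\beta+1)$. The posterior under $\Gamma_b$ is Gamma with shape $a+y$ and rate $m+\beta$. So (19), together with (18) for $\varrho=1/(m+\beta+1)$, gives
$$
\mathsf Pg_i(y)=q^{a+y}\binom yi,\qquad\|g_i\|_\infty\le C^{i+1}.
$$

Fix $d\ge1$ and consider $g=\sum_{i=d}^{2d}c_ig_i$. Then $\mathsf Pg(y)=0$ for $y<d$, and binomial inversion gives
$$
c_i=\sum_{y\le i}(-1)^{i-y}\binom iyq^{-a-y}\,\mathsf Pg(y).
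$$
Since $|\mathsf Pg(y)|\le\|\mathsf Pg\|/\sqrt{f_0(y)}$, there is a constant $A>0$ such that $\|g\|_\infty\le e^{Ad}\|\mathsf Pg\|$.

The functions of this form with $\int g\,d\Gamma_b=0$ form a space of dimension at least $d$. Choose $e_1,\dots,e_d$ in this space so that $\mathsf Pe_1,\dots,\mathsf Pe_d$ are orthonormal. Set
$$
\pi_\xi=\Big(1+\epsilon\sum_i\xi_ie_i\Big)\Gamma_b,\qquad\epsilon^2=\frac{c_0}N,\qquad T=\frac N{1+N_{>m}}\ge1,\qquad d=\max\Big\{1,\Big\lfloor\frac{\log T}{2A+2}\Big\rfloor\Big\}.
$$
Then $(\epsilon de^{Ad})^2\le Cc_0/(1+N_{>m})$. For small $c_0$, every $\pi_\xi$ therefore lies in $\mathcal N(b,\delta)$.

Let $\xi,\xi'$ be neighbours. The $\chi^2$ divergence between the two marginals at sample size $m$ is at most $2\epsilon^2$. By thinning, the same holds at smaller sample sizes. At larger sample sizes, the divergence is at most that between the priors, which is at most $2\epsilon^2e^{2Ad}$. The total Kullback–Leibler divergence is thus at most
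$$
2N\epsilon^2+2N_{>m}\epsilon^2e^{2Ad}\le Cc_0\le1/2 .
$$

For any $\xi,\xi'$, the ratio $R$ equals $1$ on $\{y<d\}$, and $|R-1|\ge\frac23\epsilon\,|\sum_i(\xi_i-\xi_i')\mathsf Pe_i|$. By (17), we may take $s=cd^2\epsilon^2$. Now (16) gives regret at least $cd^3/N\ge c'\log^3(eT)/N$.

**Step 5: the second bound in (7).** Write $\Omega=\Omega(\mathbf N)$ and $\Lambda=\log(eN)$. We first find a feasible $F$ that is real on the real axis and satisfies
$$
F(0)=0,\qquad\|F\|_{D_m}\ge c\sqrt\Omega .
$$
Any feasible function can be written as $F_1+iF_2$, with $F_1,F_2$ feasible and real on the real axis. So some such $F_1$ has $\|F_1\|_{D_m}\ge\sqrt\Omega/3$. Because $0$ lies in every $D_n$, we have $|F_1(0)|\le\sqrt{n_{\max}/N}$, and $(F_1-F_1(0))/2$ is feasible. This function works if $\sqrt\Omega\ge6\sqrt{n_{\max}/N}$. Otherwise $\zeta/\sqrt N$ works.

Expand $F=\sum_{k\ge1}c_k\zeta^k$, where the $c_k$ are real and $|c_k|\le1$. Let $P$ be the truncation at degree $k_0=\lceil C\Lambda\rceil$, with $C$ so large that $|F-P|\le1/N$ at all points within distance $\beta/4$ of $D_{n_{\max}}$. Let $D_n^\pm$ be $D_n$ with its radius multiplied by $1\pm1/\Lambda$. By (13) with $K=N$, and since $\Omega\ge c/N$,
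$$
\|P\|_{D_n^+}\le CN_n^{-1/2},\qquad\|P\|_{D_m^-}\ge c\sqrt\Omega. \tag{21}
$$

Define
$$
g(\lambda)=e^{-\beta\lambda}\sum_{k=1}^{k_0}(-1)^kc_k\frac{k!}{(a)_k}L_k(2\beta\lambda).
$$
By (18) with $\varrho=k/(k+1)$, the $k$th term is bounded by $C(k+1)$, so $\|g\|_\infty\le C\Lambda^2$. By (20), $\int e^{z\lambda}g\,d\Gamma_b=(2-bz)^{-a}P(z)$, which vanishes at $z=0$. Hence $\pi_1=(1+\epsilon g)\Gamma_b$ lies in $\mathcal N(b,\delta)$ for $\epsilon=c_0\Lambda^{-2}$ with $c_0$ small. Let $\pi_0=\Gamma_b$.

Put $\Delta_n=f_{\pi_1,n}-f_{\pi_0,n}$ and $\chi_n^2=\sum_y\Delta_n(y)^2/f_{\pi_0,n}(y)$. By (11), (21) and Cauchy's estimate,
$$
|\Delta_n(y)|\le C\epsilon N_n^{-1/2}\rho_n^{y/2}(1+1/\Lambda)^{-y}.
$$
With (4), this gives $N_n\chi_n^2\le C\epsilon^2\Lambda^2$. The total Kullback–Leibler divergence is therefore at most $1/2$ for small $c_0$.

By (21) and the maximum principle, there is a $v$ with $|v|=\rho_m^{-1/2}(1-1/\Lambda)$ such that
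$$
c\,\epsilon^2\Omega\le\Big|\sum_y\Delta_m(y)v^y\Big|^2\le\chi_m^2\sum_yf_0(y)|v|^{2y}\le C\Lambda^a\chi_m^2 .
$$
The ratio $R=f_{\pi_1,m}/f_0$ has mean $1$ under $f_0$, so $\sum_yf_0(y)(R(y)-R(0))^2\ge\chi_m^2$. Now (17), and (16) with $d=1$, give regret at least $c\Lambda^{-a-4}\Omega$. ∎

### E. Proof of Theorem IV.4

Write $\Omega=\Omega(\mathbf K)$. By Lemma IV.1, the ratio $f_{\pi',m}(y+1)/f_{\pi',m}(y)$ is bounded uniformly over $\pi'\in\mathcal T$ and $y$. Hence $|\hat\lambda_j^{\rm MD}-\theta_\pi(\sigma_j)|\le C(\sigma_j+1)$. By the Cauchy–Schwarz inequality, an event of probability $CK^{-4}$ contributes at most $C'K^{-2}$ to the regret.

We also have
$$
\hat b-b=\frac{\sum_ku_k(\sigma_k-abn_k)}{a\sum_ku_kn_k},\qquad\mathrm{VAR}[\hat b]\asymp\frac{\sum_ku_k^2}{K^2}\in[K^{-2},K^{-1}]. \tag{22}
$$
Since $\Omega\ge c/K$, both claims are trivial for bounded $K$. We assume from now on that $K$ is large.

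**Step 1: concentration of the histogram.** Choose $Y=\lceil C\Lambda\rceil$ so that $\sum_{y>Y}(y+1)^2f_{\pi,n}(y)\le1/K$ for all $n$. Let $U_{n,y}=Kp(n,y)$, so that
$$
KJ(\pi)=\sum_{n,y}\big(\sqrt{U_{n,y}}-\sqrt{\mathrm EU_{n,y}}\big)^2 .
$$
Let $U$ be a sum of independent $[0,1]$-valued variables. By Bernstein's inequality, $|U-\mathrm EU|\le\sqrt{2x\,\mathrm EU}+x$ with probability at least $1-2e^{-x}$. On that event $(\sqrt U-\sqrt{\mathrm EU})^2\le6x$, as one sees by treating $\mathrm EU\ge x$ and $\mathrm EU<x$ separately.

Apply this with $x=5\Lambda$ to each $U_{n,y}$ with $y\le Y$, and to $U'=\sum_n\sum_{y>Y}U_{n,y}$, whose mean is at most $1$. The terms with $y>Y$ add up to at most $U'+\mathrm EU'$. We obtain an event $\mathcal E$, of probability at least $1-CK^{-4}$, on which $KJ(\pi)\le C\Lambda^2$.

For part (i), note that $J(\hat\pi)\le\max\{\tau,J(\pi)\}$. Put $H_n^2=\sum_y(\sqrt{f_{\hat\pi,n}(y)}-\sqrt{f_{\pi,n}(y)})^2$. On $\mathcal E$, the triangle inequality gives
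$$
\sum_nK_nH_n^2\le C\Lambda^4. \tag{23}
$$
Steps 2 and 3 are deterministic consequences of (23).

**Step 2: the fitted scale is accurate.** Let $\hat\pi\in\mathcal T(b',\kappa)$, and define $\beta'$ and $\rho_n'$ from $b'$. Choose $n$ with $K_n\ge K/n_{\max}$. Choose $y=\lfloor c\Lambda\rfloor$, with $c$ so small that $f_{\pi,n}(y)\ge K^{-1/2}$.

By (23), $H_n\le\frac12K^{-1/4}$, so $f_{\hat\pi,n}(y)\asymp f_{\pi,n}(y)$. By (4), $(\rho_n'/\rho_n)^y\asymp1$. Hence $|\beta'-\beta|\le C/\Lambda$.

**Step 3: transfer to sample size $m$.** Put
$$
\beta_1=\min\{\beta,\beta'\}-1/\Lambda>0,\qquad\epsilon=\beta-\beta_1\le C/\Lambda,\qquad M=\psi_\pi(\beta_1)+\psi_{\hat\pi}(\beta_1).
$$
Integrating the tail bound gives $\psi_\pi(\beta_1)\le\kappa(1-b\beta_1)^{-a}$, and likewise for $\hat\pi$ with $b'$. So $2\le M\le C\Lambda^a$, and the function
$$
F(z)=M^{-1}(\psi_{\hat\pi}-\psi_\pi)(z-\epsilon)
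$$
belongs to $\mathcal B$.

For $|v|^2\le1+\beta_1/n$, the Cauchy–Schwarz inequality and (11) give
$$
|(\psi_{\hat\pi}-\psi_\pi)(n(v-1))|\le H_n\Big(2\sum_y(f_{\hat\pi,n}+f_{\pi,n})(y)\,|v|^{2y}\Big)^{1/2}\le H_n\sqrt{2M}.
$$
So $|F|\le H_n$ on the disc with centre $-n+\epsilon$ and radius $\sqrt{n(n+\beta_1)}$. By (13) and (23), $K_n\|F\|_{D_n}^2\le C\Lambda^4$ for every $n$.

Thus $F/(C\Lambda^2)$ is feasible in (5), and $\|F\|_{D_m}\le C\Lambda^2\sqrt\Omega$. Using (13) again, together with $\Omega\ge c/K$, the same bound holds on $D_m+\epsilon$. That is, $\|\psi_{\hat\pi}-\psi_\pi\|_{D_m}\le C\Lambda^{a+2}\sqrt\Omega$. Cauchy's estimate in (11) yields
$$
|f_{\hat\pi,m}(y)-f_{\pi,m}(y)|\le C\Lambda^{a+2}\sqrt\Omega\,\rho_m^{y/2}\qquad\text{for all }y. \tag{24}
$$

**Step 4: proof of (8).** By (12), (24) and (4), on $\mathcal E$ we have, for every $y$,
$$
(\theta_{\hat\pi}(y)-\theta_\pi(y))^2\le\frac{C(y+1)^3\Lambda^{2a+4}\Omega}{f_{\pi,m}(y)}.
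$$
The right side is deterministic, so the bound can be used at $y=\sigma_j$ even though $\hat\pi$ depends on $\sigma_j$. The event $\mathcal E\cap\{\sigma_j\le Y\}$ therefore contributes at most $C\Lambda^{2a+8}\Omega$ to the regret. The events $\{\sigma_j>Y\}$ and $\mathcal E^c$ contribute at most $C/K\le C'\Omega$. This proves (i).

**Step 5: proof of (9).** Let $\pi=\Gamma_b$. The variables $\sigma_k$ are uniformly subexponential. By (22) and Bernstein's inequality, $(\tilde b-b)^2\le(\hat b-b)^2\le C\Lambda/K$ with probability at least $1-CK^{-4}$.

The Fisher information of the family $f_{\Gamma_b,n}$ is $an/(b(1+nb))$, which is bounded on $I$. So the family is Lipschitz in $b$ for the Hellinger distance. Together with the bound on $J(\pi)$ from Step 1, this gives
$$
J(\Gamma_{\tilde b})\le C\Lambda^2/K\le\tau
$$
with probability at least $1-CK^{-4}$.

When the Gamma fit is accepted, $|\hat\lambda_j^{\rm MD}-\theta_\pi(\sigma_j)|\le(a+\sigma_j)|\hat b-b|$. Expanding the fourth moment in (22) gives $\mathrm E(\hat b-b)^4\le C\,\mathrm{VAR}[\hat b]^2$. By the Cauchy–Schwarz inequality, the regret is at most $C\,\mathrm{VAR}[\hat b]+CK^{-2}$. The bounds in (22) complete the proof. ∎

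### F. Proof of Theorem IV.6

Write $f=f_{\pi,m}$, $B_k(x)=\mathrm{Bin}(x;\sigma_k,m/n_k)$ and $Z(x)=K_m+e^{\gamma x}K_{>m}$. Then
$$
\hat f(x)-f(x)=\frac1{Z(x)}\sum_{k:\,n_k\ge m}u_k\,\omega_{n_k}(x)\,\big(B_k(x)-f(x)\big).
$$
Every term satisfies $\omega_{n_k}(x)\,\mathrm E[B_k(x)^2]\le Cf(x)$. For $n_k=m$ this holds because $B_k(x)$ is an indicator, and for $n_k>m$ it is Lemma IV.1(ii).

Condition on $\sigma_j=y$, where $f(y)>0$, and let $x\in\{y,y+1\}$. The terms with $k\ne j$ remain independent and centred. The term $k=j$ contributes at most $1/Z(x)$ in absolute value. We have $u_k^2\le u_k$ and $Z(x)\ge Z(y)$, and (14) gives $f(x)\le f(y)/\nu$. Therefore
$$
\mathrm E\big[(\hat f(x)-f(x))^2\mid\sigma_j=y\big]\le\frac{Cf(y)}{Z(y)}+\frac1{Z(y)^2}.
$$
Apply (12) with $\bar r=1/\nu$, and use $\min\{1,v+v^2\}\le2\min\{1,v\}$ with $v=1/(Z(y)f(y))$. This gives
$$
\mathrm{Reg}_\pi[\hat\lambda_j^{\rm th}(t)]\le C\sum_y(y+1)^2\min\{f(y),1/Z(y)\}. \tag{25}
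$$

By (14), $f(y)\le e^{-\nu y}\le e^{-\gamma y}$. Hence
$$
\min\{f(y),1/Z(y)\}\le2\min\Big\{\frac1{1+K_{\ge m}},\ \frac{e^{-\gamma y}}{1+K_{>m}}\Big\}.
$$
Split the sum in (25) at $Y=\gamma^{-1}\log\frac{e(1+K_{\ge m})}{1+K_{>m}}$. The terms with $y\le Y$ add up to at most $CY^3/(1+K_{\ge m})$. The others add up to at most $CY^2e^{-\gamma Y}/(1+K_{>m})\le CY^2/(1+K_{\ge m})$. This proves (10). ∎

## References

[1] A. Coluccia and G. Notarstefano, "A Bayesian framework for distributed estimation of arrival rates in asynchronous networks," *IEEE Trans. Signal Process.*, 2016; arXiv:1702.04939.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[3] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," arXiv:1303.2289, 2013.

[4] F. Sasso, A. Coluccia, and G. Notarstefano, "Interaction-based distributed learning in cyber-physical and social networks," arXiv:1706.04081, 2017.

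[5] F. Sasso, A. Coluccia, and G. Notarstefano, "An empirical Bayes approach for distributed estimation of spatial fields," arXiv:1805.08590, 2018.

[6] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956.

[7] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

[8] L. D. Brown, E. Greenshtein, and Y. Ritov, "The Poisson compound decision problem revisited," *J. Amer. Statist. Assoc.*, vol. 108, pp. 741–749, 2013.

[9] S. Jana, Y. Polyanskiy, and Y. Wu, "Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods," arXiv:2209.01328, 2022.

[10] T. Kim, "Poisson empirical Bayes via Gamma-smoothed nonparametric maximum likelihood," arXiv:2605.03594, 2026.

[11] Y. Shen and Y. Wu, "Empirical Bayes estimation: When does g-modeling beat f-modeling in theory (and in practice)?" arXiv:2211.12692, 2022.

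[12] Y. Zhang and S. Volgushev, "Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures," arXiv:2604.12087, 2026.

[13] T. E. O'Bryan, "Some empirical Bayes results in the case of component problems with varying sample sizes for discrete exponential families," *Ann. Statist.*, vol. 4, pp. 1290–1293, 1976.

[14] N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan, "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," arXiv:1911.05970, 2019.

[15] N. Ignatiadis and D. L. Sun, "Empirical Bayes estimation via data fission," arXiv:2410.12117, 2024.

[16] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667, 1991.

[17] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

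[18] A. Teh and Y. Polyanskiy, "Comparing Poisson and Gaussian channels (extended)," arXiv:2306.16735, 2023.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
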